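# HÖLDER ILL-CONDITIONING OF WELL-POSED PROBLEMS IN $R^N$: THE EXCEPTIONAL SETS UNDER LINEAR PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

For linear perturbations of lower semicontinuous superlinear functions on $R^N$, we determine the sets of parameters at which the minimizers fail to be Hölder stable of a given order $\gamma\in(0,1]$. They are exactly the $G_\delta$ sets which are null for a capacity of Monge–Ampère type. Each of them occurs for a uniformly convex objective with any prescribed modulus $o(t^{1+1/\gamma})$. The least Hausdorff dimension of a set containing a stable parameter of every such problem is $\gamma N$. Explicit criteria are obtained for products of compact subsets of the line and for Diophantine sets.

**Keywords:** well-posedness, conditioning, Hölder stability, uniform convexity, capacity.

**AMS subject classification:** 49K40, 90C31, 26B25, 28A78

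## 1 Introduction

Zolezzi [1] bounds the displacement of minimizers by means of a modulus of well-posedness. His model case [1, Example 4.1 and Proposition 4.1] is the minimization of $f(x)-\langle p,x\rangle$, with $f$ uniformly convex of modulus $\varphi$. A quadratic modulus gives well-conditioning. The same estimate gives Hölder stability of order $\gamma$ at every $p$ if $\varphi(t)\ge ct^{1+1/\gamma}$.

If $\varphi(t)=o(t^{1+1/\gamma})$, stability may fail at some parameters, but one might hope that the modulus still restricts where this happens. We show that in $R^N$ it imposes no restriction, and we identify the sets of failure. They are the $G_\delta$ sets of zero capacity, where the capacity of an open set is the supremum of the volumes of its images under normalized Hölder solution maps. The result holds for every concave gauge in place of $s^\gamma$.

In particular, every set of Hausdorff dimension less than $\gamma N$ can be made entirely unstable. By contrast, a fixed compact set of dimension $\gamma N$ contains a stable parameter of every problem. For $N\ge2$ and $\gamma<1$, sets of both kinds occur in every dimension from $\gamma N$ to $N-1+\gamma$.

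Stability at a single parameter is related to growth conditions in [2] and [3]. Information on the exceptional set comes from the theory of convex functions. For $\gamma=1$ it is Lebesgue null by Alexandrov's theorem, see [4]. The size of the sets where uniqueness fails is determined in [5]. The closest work for $\gamma<1$ is [6], where the points at which a convex function has Hölder exponent $1+\gamma$ are shown to form a set of dimension at most $N-1+\gamma$, with equality for a typical function. Constructions with a prescribed exceptional set on the line go back to [7]. We know of no earlier description of the sets which occur when $N\ge2$ and $\gamma<1$, nor of the threshold $\gamma N$ for this problem.

For $\gamma=1$ the capacity is Lebesgue outer measure. In that case Corollary 5.1 below contains the fact that a compact set of positive measure has a Lipschitz image with interior points. This is Laczkovich's problem, solved by Gáspár [8]. For $\gamma<1$, every compact set of dimension greater than $\gamma N$ has a $\gamma$-Hölder image in $R^N$ with interior points, by [9]. Solution maps turn out to be more rigid.

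Section 4 proves that zero capacity is necessary, and Section 5 contains the converse construction. In Sections 6 and 7 we estimate the capacity of concrete sets.

## 2 Definitions and notations

We denote by $|\cdot|$ the Euclidean norm, by $B(a,r)$ an open ball, by vol the Lebesgue measure, and we put $b_N=\operatorname{vol}B(0,1)$. A proper lower semicontinuous function $f:R^N\to(-\infty,+\infty]$ is *admissible* if $f(x)/|x|\to+\infty$ as $|x|\to\infty$. Convexity is not required. *Problem* $(p)$ is the global minimization of
$$F(x,p)=f(x)-\langle p,x\rangle .$$
Its value is $V(p)$, and its solution set $\operatorname{argmin}(p)$ is nonempty and compact. The conjugate $h=f^*=-V$ is finite and convex. The formula for the subdifferential of a maximum gives
$$\partial h(p)=\operatorname{conv}\operatorname{argmin}(p).\tag{1}$$

A *gauge* is a continuous, concave, strictly increasing, unbounded function $\psi$ on $[0,+\infty)$ with $\psi(0)=0$. One gauge is fixed throughout. Problem $(p)$ is *$\psi$-conditioned* if it has a unique solution $m(p)$ and
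$$\sup\{|x-m(p)|:x\in\operatorname{argmin}(q)\}=O(\psi(|q-p|))\quad\text{as }q\to p.\tag{2}$$
For $\psi(s)=s$ this is well-conditioning in the sense of [1]. Let $E_\psi(f)$ be the set of those $p$ which are not $\psi$-conditioned. A *test set* is a set which contains a $\psi$-conditioned parameter of every admissible $f$.

A *modulus* is a nondecreasing function $\varphi:[0,+\infty)\to[0,+\infty)$ which vanishes exactly at $0$. The function $f$ is *uniformly convex with modulus* $\varphi$ if
$$f(\theta x+(1-\theta)y)\le\theta f(x)+(1-\theta)f(y)-\theta(1-\theta)\varphi(|x-y|)\tag{3}$$
for all $x,y$ and $0<\theta<1$. If an admissible $f$ fulfills (3), then $m=\nabla h$ is continuous and
$$F(x,p)\ge V(p)+\varphi(|x-m(p)|).\tag{4}$$
Hence $p_n\to p$ and $F(x_n,p_n)-V(p_n)\to0$ imply $x_n\to m(p)$. That is, every problem $(p)$ is well-posed by perturbations.

By (4), $t=|m(p)-m(q)|$ satisfies $\varphi(t)\le t|p-q|$. Thus $E_\psi(f)$ is empty if $\psi(\varphi(t)/t)\ge ct$ for small $t$ and some $c>0$. We shall consider the opposite situation,
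$$\psi(\varphi(t)/t)=o(t)\quad\text{as }t\to0.\tag{5}$$
For $\psi(s)=s^\gamma$ this means $\varphi(t)=o(t^{1+1/\gamma})$.

A map $g$ is *$\omega$-continuous* if $|g(p)-g(q)|\le\omega(|p-q|)$ for all $p\ne q$. Let $\mathcal S$ be the class of convex $C^1$ functions on $R^N$ with $\psi$-continuous gradient. These gradients are exactly the $\psi$-continuous solution maps. For $U$ open and $A$ arbitrary, put
$$\operatorname{cap}U=\sup_{\Phi\in\mathcal S}\operatorname{vol}\nabla\Phi(U),\qquad \operatorname{cap}A=\inf\{\operatorname{cap}U:U\supset A,\ U\text{ open}\}.\tag{6}$$
This set function is monotone and countably subadditive. Its definition is modeled on the capacity of [10].

Finally let $K(z)=\int_0^{|z|}\psi(s)\,ds$. By concavity,
$$\tfrac12|z|\psi(|z|)\le K(z)\le|z|\psi(|z|),\quad K(2z)\le4K(z),\quad \nabla K\text{ is }3\psi\text{-continuous}.\tag{7}$$
For the last property, if $|p|\ge|q|$ and $d=|p-q|>0$, then
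$$|\nabla K(p)-\nabla K(q)|\le\psi(d)+2\psi(|p|)\min\{1,d/|p|\}\le3\psi(d).$$
We write $\Delta_zg(p)=g(p+z)+g(p-z)-2g(p)$. If $\nabla g$ is $\omega$-continuous, integration gives
$$\Delta_zg\le|z|\,\omega(|z|).\tag{8}$$

## 3 Examples

The first example shows that large exceptional sets occur. The second shows that much smaller sets may be excluded.

**Example 3.1** Let $f(x)=|x|+|x|^5/5$ on $R^2$ and $\psi(s)=s^{1/3}$. Then $m(p)=0$ if $|p|\le1$, and $m(p)=(|p|-1)^{1/4}p/|p|$ otherwise. Every problem $(p)$ is well-posed, and $E_\psi(f)$ is the unit circle.

**Example 3.2** Keep the same gauge. Let $C$ be the Cantor set obtained by retaining, at each step, the two outer eighths of each interval. Then $C\times C$ has dimension $2/3$. By Theorem 6.1 and Corollary 5.1 below, it is not contained in $E_\psi(f)$ for any admissible $f$.

## 4 An approach by contact sets

Let $h$ be finite and convex and $\lambda>0$. The *contact set* $T_\lambda(h)$ consists of those $p$ for which there exists $x$ such that
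$$h(p+z)\le h(p)+\langle x,z\rangle+\lambda K(z)\quad\text{for all }z.\tag{9}$$

**Lemma 4.1** *(i) The set $T_\lambda(h)$ is closed. If $p\in T_\lambda(h)$, then $h$ is differentiable at $p$ and $|y-\nabla h(p)|\le4\lambda\psi(|q-p|)$ for all $q$ and $y\in\partial h(q)$.*

*(ii) If, for some $x$, we have $|y-x|\le\lambda\psi(|q-p|)$ for all $q$ and $y\in\partial h(q)$, then $p\in T_\lambda(h)$.*

*(iii) If $\Delta_zh(p)\le\lambda K(z)$ for all $z$, then $p\in T_\lambda(h)$.*

*(iv) The inequality $\Delta_zg\le\lambda K(z)$ on $R^N$ is preserved by pointwise infima and by convex envelopes, whenever these are finite.*

Proof. Since $K(z)=o(|z|)$, (9) forces $\partial h(p)=\{x\}$. Closedness follows from local boundedness of the subgradients. Subtracting an affine function, assume $h\ge0=h(p)$. If $r=|q-p|$ and $0\ne y\in\partial h(q)$, then by (7)
$$r|y|\le h(q+ry/|y|)\le4\lambda r\psi(r).$$
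This proves (i). Integration along segments gives (ii). For $x\in\partial h(p)$ we have $h(p+z)-h(p)-\langle x,z\rangle\le\Delta_zh(p)$, whence (iii).

If $g=\inf_jg_j$, take the infimum over $j$ in $g(p+z)+g(p-z)\le2g_j(p)+\lambda K(z)$. If $w$ is the convex envelope of $g$, then $\frac12[w(\cdot+z)+w(\cdot-z)-\lambda K(z)]$ is a convex minorant of $g$, hence of $w$. This proves (iv). □

We use two standard facts [11, Chapter 2]. For every finite convex $u$, the formula $\mu_u(A)=\operatorname{vol}\partial u(A)$ defines a Borel measure. If $v$ is finite and convex too, then $\mu_{u+v}\ge\mu_u+\mu_v$. The next proof adapts the contact argument behind Alexandrov's maximum principle.

**Theorem 4.1** *If $h$ is convex and $L$-Lipschitz, then for all $\lambda,R>0$*
$$\operatorname{cap}\,[B(0,R)\setminus T_\lambda(h)]\le2Nb_N\,\psi(R)^{N-1}L/\lambda.\tag{10}$$

Proof. Replacing $h$ by $2h/\lambda$, we may deal with $T_2(h)$, where $h$ is $\epsilon$-Lipschitz and $\epsilon=2L/\lambda$. Let $\Phi\in\mathcal S$, without restriction with $\nabla\Phi(0)=0$. Put $\rho=\psi(R)$ and
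$$\Phi_1(p)=\inf_z\,[\Phi(p-z)+\rho|z|].$$
This function is finite, convex and $\rho$-Lipschitz. It agrees with $\Phi$ on $B(0,R)$, where $|\nabla\Phi|\le\rho$. By (7), (8) and Lemma 4.1, $T_2(\Phi_1)=R^N$.

The domain $D$ of $\Phi_1^*$ is a convex subset of $\overline B(0,\rho)$, and $\mu_{\Phi_1}(R^N)\le\operatorname{vol}D$. Let $D_\epsilon$ be the set of points at distance greater than $\epsilon$ from the complement of $D$. We claim that
$$\mu_{\Phi_1}(T_2(h))\ge\operatorname{vol}D_\epsilon.\tag{11}$$

We may assume $D_\epsilon\ne\emptyset$. If $y\in D_\epsilon$, then $\Phi_1(p)\ge\langle y,p\rangle+\epsilon'|p|-\text{const}$ for some $\epsilon'>\epsilon$. Hence $\Phi_1-h-\langle y,\cdot\rangle$ attains its minimum. It follows that the convex envelope $\Gamma$ of $\Phi_1-h$ is finite and that
$$D_\epsilon\subset\partial\Gamma(Z),\quad\text{where }Z=\{\Gamma=\Phi_1-h\}.$$
Let $p\in Z$, and let the affine function $\ell$ support $\Gamma$ at $p$. Then $h\le\Phi_1-\ell$ with equality at $p$, so $p\in T_2(h)$. Moreover $\Gamma+h\le\Phi_1$ with equality at $p$, so $\partial(\Gamma+h)(p)\subset\partial\Phi_1(p)$. Therefore
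$$\operatorname{vol}D_\epsilon\le\mu_\Gamma(Z)\le\mu_{\Gamma+h}(Z)\le\mu_{\Phi_1}(Z),$$
which yields (11). We conclude that
$$\operatorname{vol}\nabla\Phi[B(0,R)\setminus T_2(h)]\le\operatorname{vol}(D\setminus D_\epsilon)\le\epsilon Nb_N\rho^{N-1}.$$
The last inequality follows from the coarea formula, since a convex subset of a ball has perimeter at most that of the ball. □

Given an admissible $f$, let $h_R$ be the supremum of the affine functions which support $h=f^*$ at points of $B(0,R)$. It is convex and Lipschitz, and equals $h$ on $B(0,R)$. By (1), Lemma 4.1 and boundedness of the subgradients of $h_R$,
$$B(0,R)\setminus E_\psi(f)=B(0,R)\cap\bigcup_{n\ge1}T_n(h_R).\tag{12}$$

**Theorem 4.2** *For every admissible $f$, $E_\psi(f)$ is a $G_\delta$ set of zero capacity.*

Proof. Take $R=1,2,\dots$ in (12). The complement of $E_\psi(f)$ is then a countable union of $F_\sigma$ sets. By (10), each $E_\psi(f)\cap B(0,R)$ has zero capacity. □

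## 5 An approach by fixed points

The converse rests on an alternative. Either a convex function has no contact on a given compact set, or the contact points of some convex function within that set carry a whole ball of gradients. We obtain both cases from one additive eigenvalue problem, a device familiar from weak KAM theory [12].

**Lemma 5.1** *Let $S$ be nonempty and compact, and $\epsilon,\lambda>0$. There exists a convex $\epsilon$-Lipschitz function $u$ such that*
$$\text{either}\quad S\cap T_\lambda(u)=\emptyset\quad\text{or}\quad\nabla u[S\cap T_\lambda(u)]=\overline B(0,\epsilon).$$

Proof. The convex $\epsilon$-Lipschitz functions vanishing at $0$ form a convex set $\mathcal C$, compact for locally uniform convergence. For $u\in\mathcal C$ define
$$Pu(p)=\min_{|x|\le\epsilon}\max_z\,[u(p+z)-\langle x,z\rangle-\lambda K(z)],$$
$$Mu(q)=\max_{|y|\le\epsilon}\min_{p\in S}\,[Pu(p)+\langle y,q-p\rangle].$$
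In the first formula only those $z$ with $\lambda K(z)\le2\epsilon|z|$ matter, and they form a fixed compact set. Thus $Pu$ is continuous, and $Pu$, $Mu$ depend continuously on $u$. We have $Pu\ge u$, with equality exactly on $T_\lambda(u)$.

The function $Mu$ is the supremum of all affine functions with slope in $\overline B(0,\epsilon)$ which do not exceed $Pu$ on $S$. Hence it is convex and $\epsilon$-Lipschitz, $Mu\ge u$ everywhere, and $Mu\le Pu$ on $S$.

By the Schauder–Tikhonov theorem, the map $u\mapsto Mu-Mu(0)$ has a fixed point $u\in\mathcal C$. So $Mu=u+c$ for a constant $c\ge0$.

If $c>0$, then $Pu>u$ on $S$, which is the first case. Let $c=0$ and $|y|\le\epsilon$. Choose $p$ minimizing $Pu-\langle y,\cdot\rangle$ on $S$. For every $q$,
$$u(q)=Mu(q)\ge Pu(p)+\langle y,q-p\rangle\ge u(p)+\langle y,q-p\rangle .$$
Taking $q=p$ shows that $p\in T_\lambda(u)$. The same inequality then gives $y=\nabla u(p)$. □

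Next we regularize $u$ without creating new contact points. The convex envelope of an infimum of kernels is used in [13] for extension problems.

**Lemma 5.2** *Let $u$ be convex and $\epsilon$-Lipschitz, and $\lambda>0$. There exists a convex $\epsilon$-Lipschitz function $w$ with $24\lambda\psi$-continuous gradient such that $\nabla w=\nabla u$ on $T_\lambda(u)$ and $T_{\lambda/2}(w)\subset T_\lambda(u)$.*

Proof. Let $g$ be the infimum of all majorants of $u$ of the form $\ell+\lambda K(\cdot-a)$, with $\ell$ affine and $a\in R^N$. Let $w$ be the convex envelope of $g$. Using constant $\ell$, we get
$$u\le w\le g\le u+\max_z[\epsilon|z|-\lambda K(z)].$$
Hence the convex function $w$ is $\epsilon$-Lipschitz. By (7) and (8), the second differences of each majorant are at most $6\lambda K(z)$. Lemma 4.1 shows that $T_{6\lambda}(w)=R^N$ and that $\nabla w$ is $24\lambda\psi$-continuous. On $T_\lambda(u)$ we have $g=u$, hence $w=u$ and $\nabla w=\nabla u$.

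Let $p\in T_{\lambda/2}(w)$, let $\ell$ be the tangent of $w$ at $p$, and put $k=\ell+\lambda K(\cdot-p)$. Then
$$k-u\ge\tfrac\lambda2K(\cdot-p)+w-u.$$
If $w(p)>u(p)$, the right side has a positive infimum $\eta$. Then $k-\eta$ is one of the majorants, and $w(p)\le k(p)-\eta=w(p)-\eta$, which is absurd. So $k\ge u$ with equality at $p$, that is, $p\in T_\lambda(u)$. □

**Proposition 5.1** *Let $U$ be open with $\operatorname{cap}U<b_N(\epsilon/144)^N$. There exists a convex $\epsilon$-Lipschitz function $w$ with $24\psi$-continuous gradient such that $U\cap T_{1/2}(w)=\emptyset$.*

Proof. Assume $U\neq\emptyset$. Choose increasing nonempty compact sets $S_n\subset U$ whose interiors cover $U$. Apply Lemma 5.1 to $S_n$ with $\lambda=6$, obtaining $u_n$ with $u_n(0)=0$. In the second case of that lemma, Lemma 5.2 and division by $144$ would give $\Phi\in\mathcal S$ with $\nabla\Phi(U)\supset B(0,\epsilon/144)$, against the assumption. Hence $S_n\cap T_6(u_n)=\emptyset$.

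Along a subsequence, $u_n\to u$ locally uniformly. Suppose that $p\in U\cap T_1(u)$, and let $\ell$ be the tangent of $u$ at $p$. Then $p$ is the unique maximizer of $u-\ell-2K(\cdot-p)$. The functions $u_n-\ell-2K(\cdot-p)$ tend to $-\infty$ at infinity, uniformly in $n$. So they have maximizers $p_n\to p$.

By (7) and Lemma 4.1(ii), every point belongs to $T_6(2K(\cdot-p))$. Hence $p_n\in T_6(u_n)$, while $p_n\in S_n$ for large $n$. This contradiction proves that $U\cap T_1(u)=\emptyset$. Now apply Lemma 5.2 with $\lambda=1$. □

**Theorem 5.1** *Let $\psi$ be a gauge and $\varphi$ a modulus fulfilling (5). For $E\subset R^N$ the following are equivalent:*

*(a) $E=E_\psi(f)$ for some admissible $f$;*

*(b) $E$ is a $G_\delta$ set and $\operatorname{cap}E=0$;*

*(c) $E=E_\psi(f)$ for some admissible $f\in C^1(R^N)$ which is uniformly convex with modulus $\varphi$.*

Proof. Clearly (c) implies (a), and (a) implies (b) by Theorem 4.2. Assume (b). We construct $h=f^*$ in four steps.

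*Step 1: the dual modulus.* For $s>0$ let
$$\omega(s)=\min\Big\{\sqrt{\psi(s)},\ \inf\{t/2:t>0,\ 2\varphi(t)/t\ge s\}\Big\},$$
with $\inf\emptyset=+\infty$. By (5), for every $\Lambda>0$ there is $t_0>0$ such that $\Lambda\psi(2\varphi(t)/t)\le t/2$ for $t\le t_0$. So the inner infimum is at least $\min\{t_0/2,\Lambda\psi(s)\}$. Also, $\varphi(t)/t$ is bounded on bounded intervals. Thus $\omega$ is positive and nondecreasing, and
$$\lim_{s\to0}\frac{\omega(s)}{\psi(s)}=+\infty,\qquad\lim_{s\to\infty}\omega(s)=+\infty,\qquad\omega(2\varphi(t)/t)\le t/2.\tag{13}$$

In particular, $\omega(s)/s$ is bounded away from zero on bounded intervals. We can therefore choose $R_j\ge2^j$ with $\min\{2,s/R_j\}\le2^{-j-1}\omega(s)$ for all $s>0$. Then
$$h_0(p)=\sum_{j\ge1}\Big(\sqrt{R_j^2+|p|^2}-R_j\Big)$$
is a superlinear $C^2$ function. Its Hessian is bounded and positive definite, and its gradient is $\omega/2$-continuous. If $E$ is empty, take $h=h_0$ and pass to Step 4.

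*Step 2: the construction.* Write $E$ as a decreasing intersection of open sets $G_n$. By Whitney's covering lemma, $G_n$ is covered by countably many open balls whose fourfold concentric dilates lie in $G_n$ and form a point-finite family. List the balls for all $n$, with repetitions, as $B_i=B(a_i,r_i)$, $i\ge1$. A point of $E$ lies in $B_i$ for infinitely many $i$. Any other point lies in $4B_i$ for only finitely many $i$.

Fix smooth functions $0\le\chi_i\le1$, equal to $1$ on $2B_i$ and supported in $3B_i$. Given $\epsilon_i\in(0,1]$, Proposition 5.1 provides a convex $\epsilon_i$-Lipschitz function $w_i$ with $24\psi$-continuous gradient and $E\cap T_{1/2}(w_i)=\emptyset$. Normalize it by $w_i(a_i)=0$ and put $v_i=i\chi_iw_i$.

The product rule gives a constant $A_i$, independent of $\epsilon_i$, with the following properties. First, $|v_i|+|\nabla v_i|\le A_i\epsilon_i$. Second, $\nabla v_i$ is $A_i\min\{\psi,\epsilon_i\}$-continuous. Third, $D^2v_i\ge-A_i\epsilon_i1_{3B_i}I$ in the sense of distributions, because $\chi_iD^2w_i\ge0$ and the remaining terms involve only $w_i$ and $\nabla w_i$.

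By (13) and positivity of $D^2h_0$, we can fix $\epsilon_i$ so small that
$$|v_i|+|\nabla v_i|\le2^{-i}\min\{1,\psi(r_i)\},\qquad8\epsilon_i\le\psi(\min\{r_i,1/i\}),\tag{14}$$
$$\nabla v_i\text{ is }2^{-i-1}\omega\text{-continuous},\qquad v_i+2^{-i-1}h_0\text{ is convex}.\tag{15}$$
Let $h=h_0+\sum_iv_i$. This function is superlinear and $C^1$, with $\omega$-continuous gradient. By (15), $h-h_0/2$ and each $h-v_i$ are convex. In particular $h$ is strictly convex.

*Step 3: the exceptional set.* Let $p\notin E$. If $p\notin4B_i$, then $\nabla v_i$ vanishes on $B(p,r_i)$. So (14) gives
$$|\nabla v_i(q)-\nabla v_i(p)|\le2^{-i}\psi(|q-p|)\quad\text{for all }q.$$
The finitely many other $\nabla v_i$ are $A_i\psi$-continuous, and $\nabla h_0$ is Lipschitz. Hence
$$|\nabla h(q)-\nabla h(p)|=O(\psi(|q-p|))\quad\text{as }q\to p.\tag{16}$$

Now let $p\in E\cap B_i$. There exists $z\ne0$ with
$$w_i(p+z)-w_i(p)-\langle\nabla w_i(p),z\rangle>K(z)/2.$$
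The left side is at most $2\epsilon_i|z|$. By (7) we get $\psi(|z|)<8\epsilon_i$, so $|z|<\min\{r_i,1/i\}$. Since $v_i=iw_i$ on $2B_i$ and $h-v_i$ is convex,
$$h(p+z)-h(p)-\langle\nabla h(p),z\rangle>iK(z)/2.$$
This happens for infinitely many $i$, so (16) fails at $p$.

*Step 4: the objective.* The function $f=h^*$ is finite and admissible, and it is $C^1$ because $h$ is strictly convex. Its solution map is $\nabla h$, hence $E_\psi(f)=E$.

Let $t=|x-y|>0$, $e=(x-y)/t$, $p=\nabla f((x+y)/2)$ and $s=2\varphi(t)/t$. Apply Fenchel's inequality to the pairs $(x,p+se)$ and $(y,p-se)$. With (8) and (13) we obtain
$$f(x)+f(y)-2f\Big(\frac{x+y}2\Big)\ge st-\Delta_{se}h(p)\ge st-s\omega(s)\ge\varphi(t).$$
The function $\theta\mapsto\theta f(x)+(1-\theta)f(y)-f(\theta x+(1-\theta)y)$ is concave, vanishes at $0$ and $1$, and is at least $\varphi(t)/2$ at $1/2$. It is therefore at least $\min\{\theta,1-\theta\}\varphi(t)$, which gives (3). □

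**Corollary 5.1** *A set is a test set iff it has positive capacity. A compact set $S$ is a test set iff $\nabla\Phi(S)$ contains a ball for some $\Phi\in\mathcal S$.*

Proof. Moduli fulfilling (5) exist, for example $\varphi(t)=t\psi^{-1}(t^2)$. Every set of zero capacity lies in a $G_\delta$ set of zero capacity. So the first statement follows from Theorem 5.1.

If $\nabla\Phi(S)$ contains a ball, then $\operatorname{cap}S>0$ by (6). Conversely, let $\operatorname{cap}S>0$. For $\lambda=1$ and small $\epsilon$, (10) excludes the first case of Lemma 5.1. Take $\Phi=w/24$, with $w$ from Lemma 5.2. □

## 6 Application to product sets and Hausdorff dimension

We first show that the sides of a box contribute separately to its capacity. Convexity of $\Phi$ is essential here.

**Lemma 6.1** *If $Q$ is an open rectangular box with sides $r_1\le\dots\le r_N$, then $\operatorname{cap}Q\le(4\sqrt N)^N\prod_i\psi(r_i)$.*

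Proof. Take coordinates along the sides. Let $\Phi\in\mathcal S$, $p,q\in Q$, $x=\nabla\Phi(p)\ne y=\nabla\Phi(q)$, and $e=(y-x)/|y-x|$. For $r>0$,
$$\Phi(p)+\langle x,q-re-p\rangle\le\Phi(q-re)\le\Phi(q)-r\langle y,e\rangle+r\psi(r).$$
Since $\Phi(q)\le\Phi(p)+\langle y,q-p\rangle$, it follows that
$$r|y-x|\le\langle y-x,q-p\rangle+r\psi(r).$$
Suppose that $x$ and $y$ agree in all coordinates of index greater than $i$. Then the scalar product is at most $\sqrt Nr_i|y-x|$. Taking $r=2\sqrt Nr_i$ gives $|y-x|\le4\sqrt N\psi(r_i)$.

Thus, once the later coordinates of a point of $\nabla\Phi(Q)$ are fixed, its $i$-th coordinate lies in an interval of length $4\sqrt N\psi(r_i)$. Fubini's theorem concludes the proof. □

For $S\subset R$, let $H(S)$ be the infimum of $\sum_j\psi(\text{length }I_j)$ over all countable coverings of $S$ by open intervals $I_j$. It vanishes iff the Hausdorff measure $\mathcal H^\psi(S)$ does.

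**Theorem 6.1** *For nonempty compact sets $S_1,\dots,S_N\subset R$,*
$$N^{-N/2}\prod_iH(S_i)\le\operatorname{cap}(S_1\times\dots\times S_N)\le(4\sqrt N)^N\prod_iH(S_i).$$
*Hence the product is a test set iff $\mathcal H^\psi(S_i)>0$ for every $i$.*

Proof. For the upper bound, apply Lemma 6.1 to products of covering intervals. For the lower bound, put $m_i(t)=H(S_i\cap(-\infty,t])$. This function is nondecreasing, $\psi$-continuous, and constant on each interval complementary to $S_i$. So $m_i(S_i)=[0,H(S_i)]$. The map $N^{-1/2}(m_1(p_1),\dots,m_N(p_N))$ is the gradient of a member of $\mathcal S$, and (6) gives the bound. □

**Theorem 6.2** *For every $A\subset R^N$,*
$$\mathcal H^{\psi(s)^N}(A)=0\ \Longrightarrow\ \operatorname{cap}A=0\ \Longrightarrow\ \mathcal H^{s^{N-1}\psi(s)}(A)=0.$$

Proof. The first implication follows from Lemma 6.1 for cubes. The second is a gauge form of the upper bound in [6]. By Theorem 5.1, $A\subset E_\psi(f)$ for some $f$ with $h=f^*\in C^1$. Let $\nu$ be the Laplacian of $h$, a nonnegative Radon measure.

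Suppose that $\nu(B(p,r))=O(r^{N-1}\psi(r))$ as $r\to0$. Subtracting an affine function, assume $h\ge0=h(p)$. The mean of $h$ on $\partial B(p,r)$ is
$$(Nb_N)^{-1}\int_0^rt^{1-N}\nu(B(p,t))\,dt=O(r\psi(r)).$$
If $|q-p|=r$, then $h(q)$ is at most the mean of $h$ on $B(q,r)$, hence at most $2^N$ times its mean on $B(p,2r)$. So $h(q)=O(K(q-p))$. By (12), $p\notin E_\psi(f)$.

Consequently $\limsup_{r\to0}\nu(B(p,r))/(r^{N-1}\psi(r))=+\infty$ at every $p\in A$. Since $\nu$ is locally finite, Vitali's $5r$-covering lemma gives the conclusion. □

**Corollary 6.1** *Let $\psi(s)=s^\gamma$, $0<\gamma\le1$. The least Hausdorff dimension of a test set is $\gamma N$. Every set of dimension greater than $N-1+\gamma$ is a test set. For each $d\in[\gamma N,N-1+\gamma]$, some compact sets of dimension $d$ are test sets and others are not.*

Proof. The two bounds follow from Theorem 6.2 and Corollary 5.1. Let $C_\delta$ be the symmetric self-similar Cantor set of dimension $\delta\in(0,1)$, and let $C_1=[0,1]$. Then $\mathcal H^\delta(C_\delta)>0$. The box dimension of $C_\delta$ is also $\delta$, so taking a product with it raises Hausdorff dimension by exactly $\delta$ [14, Chapter 8].

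Let $S\subset R$ be compact, of dimension $\gamma$, with $\mathcal H^\gamma(S)=0$. For $\gamma\le\delta\le1$, Theorem 6.1 shows that $C_\delta^N$ is a test set and that $S\times C_\delta^{N-1}$ is not. Their dimensions are $N\delta$ and $\gamma+(N-1)\delta$. □

**Remark 6.1** For $\varphi(t)=t^\sigma$, $\sigma>2$, the estimate of [1] gives the order $1/(\sigma-1)$ at every parameter. Fix any larger order $\gamma\le1$ and any set of dimension at most $N/(\sigma-1)$. Then some objective with this modulus fails the order $\gamma$ at all points of the set. For $N/(\sigma-1)<d\le N$, on the other hand, every admissible objective attains the better order $d/N$ somewhere in $C_{d/N}^N$.

## 7 Parameters close to a given sequence

The threshold $\gamma N$ is not peculiar to products. Let $B(a_j,r_j)$ be balls with $r_j\to0$, and let $W$ be the $G_\delta$ set of points lying in infinitely many of them. The next statement is a counterpart, for the capacity (6), of the mass transference principle of [15]. Its proof uses successive perturbations as in [16].

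**Theorem 7.1** *If $\sum_j\psi(r_j)^N<+\infty$, then $\operatorname{cap}W=0$. If $\psi(s)/s\to+\infty$ as $s\to0$, and*
$$\liminf_{j\to\infty}|p-a_j|/\psi(r_j)=0\tag{17}$$
*for almost every $p$ in some ball $O_0=B(c_0,\rho_0)$, then $\operatorname{cap}W>0$.*

Proof. The first statement follows from Lemma 6.1 and subadditivity. For the second, let $h$ be convex and $L$-Lipschitz, $L>0$. By (12) and Corollary 5.1, it suffices to find a point of $W\cap O_0\cap T_\lambda(h)$ for some $\lambda$.

Put $k_{a,r}(q)=\sqrt{r^2+|q-a|^2}$. Its gradient is $\min\{2,s/r\}$-continuous. For $\delta>0$,
$$g-g(a)\le\tfrac\delta4|\cdot-a|\ \Longrightarrow\ \text{all maximizers of }g-\delta k_{a,r}\text{ lie in }B(a,r),\tag{18}$$
because $\sqrt{r^2+t^2}-r>t/4$ for $t\ge r$. In particular, with $\Phi_0=4Lk_{c_0,\rho_0}$, all maximizers of $h-\Phi_0$ lie in $O_0$.

We construct balls $O_n=B(c_n,\rho_n)$ of the given family and functions
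$$\Phi_n=\Phi_{n-1}+\langle y_n,\cdot\rangle+\psi(\rho_n)k_{c_n,\rho_n},\qquad|y_n|\le2^{-n}L,$$
such that all maximizers of $h-\Phi_n$ lie in $O_n$, and
$$\overline O_n\subset O_{n-1},\qquad\psi(\rho_n)\le\tfrac12\psi(\rho_{n-1}),\qquad\frac{\psi(\rho_n)}{\rho_n}\ge2\,\frac{\psi(\rho_{n-1})}{\rho_{n-1}}.\tag{19}$$

Suppose that $\Phi_{n-1}$ is given, and let $\Lambda$ be a Lipschitz constant of its gradient. The functions $g_y=h-\Phi_{n-1}-\langle y,\cdot\rangle$, $|y|\le L$, tend uniformly to $-\infty$ at infinity. So for small $\eta\in(0,2^{-n}L]$, their maximizers with $|y|\le\eta$ form a compact set $Z\subset O_{n-1}$.

If $p$ maximizes $g_y$, apply Lemma 4.1(i) with the gauge $s$. It gives $y=\nabla h(p)-\nabla\Phi_{n-1}(p)$, and $|x-\nabla h(p)|\le4\Lambda|q-p|$ for $x\in\partial h(q)$. Thus a Lipschitz map sends $Z$ onto $\overline B(0,\eta)$, and $\operatorname{vol}Z>0$ (this is Jensen's lemma).

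Choose $p\in Z$ fulfilling (17). Let $y_n$ be the corresponding vector and $g=g_{y_n}$. The function $g$ is $5\Lambda t$-Lipschitz on $\overline B(p,t)$, so
$$g(q)-g(a)\le10\Lambda|a-p|\,|q-a|\quad\text{for all }a,q.$$
This is immediate if $|q-p|\le2|a-p|$. Otherwise it follows from $g(q)\le g(p)$ and $|a-p|\le|q-a|$.

By (17), there are arbitrarily large $j$ with $10\Lambda|a_j-p|\le\psi(r_j)/4$. For a sufficiently large such $j$, the ball $O_n=B(a_j,r_j)$ fulfills (19). By (18) it contains all maximizers of $h-\Phi_n$. This completes the induction.

Splitting the sum according as $\rho_n\le s$ or $\rho_n>s$, we get from (19)
$$\sum_{n\ge0}\psi(\rho_n)\min\{2,s/\rho_n\}\le6\psi(s).$$
Hence $\Phi_n$ converges locally uniformly to a convex $\Phi$ whose gradient is $\lambda\psi$-continuous for some $\lambda$. The common point $p_\infty$ of the balls $O_n$ belongs to $W$. It is a limit of maximizers of $h-\Phi_n$, so it maximizes $h-\Phi$. Since $p_\infty\in T_\lambda(\Phi)$, we obtain $p_\infty\in T_\lambda(h)$. □

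**Example 7.1** Let $\psi(s)=s^\gamma$, $0<\gamma<1$, and $\tau>0$. Let $W_\tau$ be the set of those $p$ such that $|p-a/k|<k^{-\tau}$ for infinitely many integers $k\ge1$ and suitable $a\in Z^N$. Then
$$W_\tau=E_\psi(f)\text{ for some admissible }f\quad\text{iff}\quad\gamma\tau>1+1/N.$$
Indeed, a bounded set meets $O(k^N)$ of the balls with denominator $k$, and $\sum_kk^{N-N\gamma\tau}$ converges when $\gamma\tau>1+1/N$. In this case Theorems 7.1 and 5.1 provide $f$, uniformly convex with any prescribed modulus $o(t^{1+1/\gamma})$.

By Khintchine's theorem [17], $\liminf_kk^{1+1/N}\operatorname{dist}(p,k^{-1}Z^N)=0$ for almost every $p$. So if $\gamma\tau\le1+1/N$, the balls centered in $B(0,2)$ fulfill (17) almost everywhere in $B(0,1)$. Every admissible objective then has a $\psi$-conditioned parameter in $W_\tau$.
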